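\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\CB}{\mathrm{CB}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]

\title{A short proof of $N\log N$ mixing for the\\ conditional Bernoulli swap chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The law of $N$ independent Bernoulli variables given their sum can be sampled with a Metropolis chain that swaps a zero and a one. Heng, Jacob and Ju proved that order $N\log N$ iterations suffice when the sum is proportional to $N$, under conditions that let some success probabilities approach $0$ and $1$. We give a short, self-contained proof of their theorem. It follows a single quantity, the first index at which two coupled chains differ, and assigns it an explicit weight that contracts in expectation at every iteration. The same calculation gives a non-asymptotic bound for arbitrary probabilities and an arbitrary sum.
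\end{abstract}

\section{Conditional Bernoulli sampling with swaps}

\subsection{Setting}

Fix $p\in(0,1)^N$ and an integer $I$ with $1\le I\le N/2$; larger sums reduce to this case by exchanging zeros and ones. Write $w_n=p_n/(1-p_n)$ for the odds. Independent Bernoulli$(p_n)$ variables conditioned to sum to $I$ follow the conditional Bernoulli distribution $\CB(p,I)$. It gives mass proportional to $\prod_n w_n^{x_n}$ to each point of
\[
\mathbb{X}=\{x\in\{0,1\}^N: x_1+\dots+x_N=I\}.
\]
For $x\in\mathbb{X}$, let $S_1$ and $S_0$ be the sets of positions of its ones and of its zeros. The swap chain \citep{chen1994} moves from $x$ as follows.
\begin{enumerate}
\item Draw $i\in S_1$, $j\in S_0$ and $U\in(0,1)$, uniformly and independently.
\item If $U\le w_j/w_i$, move the one at position $i$ to position $j$. Otherwise stay at $x$.
\end{enumerate}
The proposal is symmetric, so the transition kernel $P$ satisfies detailed balance with respect to $\CB(p,I)$. Let $(x^{(t)})_{t\ge0}$ be such a chain, with any initial distribution. We want to bound $\|x^{(t)}-\CB(p,I)\|_{\TV}$, the total variation distance between the law of $x^{(t)}$ and the target. The algorithm does not depend on how the positions are labelled, so we assume throughout that
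\[
w_1\ge w_2\ge\dots\ge w_N .
\]

\subsection{Approach and earlier work}

With equal odds the chain is the Bernoulli--Laplace model, analyzed by \citet{diaconis1987}. For arbitrary odds, \citet{gaudilliere2011} use a coupling to bound the $\epsilon$-mixing time of a lazy variant by $IN\log(I/\epsilon)$. \citet{hermon2023} obtain bounds of order $IN$, up to logarithmic terms, for a wide class of negatively dependent targets. These general bounds are at least quadratic in $N$ when $I$ is proportional to $N$.

The $N\log N$ bound, Theorem~\ref{thm:main} below, is due to \citet{heng2020}, and theirs is the only earlier proof that we know. They couple two chains that differ by one swap, classify such pairs as favorable or unfavorable, and estimate three transition probabilities between classes. They then construct a three-state Markov chain jointly with the coupled pair, study its absorption time, and apply path coupling to $P^N$.

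We keep their coupling and replace all the later steps with a one-step inequality that holds for every pair differing by one swap. Working with such pairs is the idea of \citet{bubley1997}. The principle that a suitable distance can replace a multi-step coupling analysis is developed by \citet{bordewich2005}. Our contribution is the distance \eqref{eq:weights}, together with the observation behind it, Proposition~\ref{prop:step}(a). The proofs use no result from these papers.

\section{Coupled chains}

\subsection{Reduction to adjacent states}

Two states are \emph{adjacent} if they differ at exactly two positions. Any two states are linked by at most $I$ moves between adjacent states. The invariance of $\CB(p,I)$ and the triangle inequality therefore give
\begin{equation}\label{eq:reduction}
\begin{aligned}
\|x^{(t)}-\CB(p,I)\|_{\TV}
&\le \max_{y,z\in\mathbb{X}}\|P^t(y,\cdot)-P^t(z,\cdot)\|_{\TV}\\
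&\le I\max_{x,\tilde x\text{ adjacent}}\|P^t(x,\cdot)-P^t(\tilde x,\cdot)\|_{\TV}.
\end{aligned}
\end{equation}
The last distance is at most the probability that coupled chains started from $x$ and $\tilde x$ differ at time $t$.

\subsection{The first discrepancy}

Let $x$ and $\tilde x$ be adjacent, differing at positions $b<a$, and let $\sigma$ be the transposition of $a$ and $b$. We update $x$ using $(i,j,U)$ as above, and we update $\tilde x$ using $(\sigma(i),\sigma(j),U)$. Since $\sigma$ maps the ones and zeros of $x$ onto those of $\tilde x$, both updates follow $P$. Equal states receive the same update.

This coupling is symmetric in the two states, so we may name them such that
\[
x_b=1,\quad x_a=0,\qquad \tilde x_b=0,\quad \tilde x_a=1 .
\]
We call $b$ the \emph{first discrepancy} of the pair. For equal states the first discrepancy is $\infty$.

\begin{proposition}\label{prop:step}
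After one coupled step from adjacent states, the two states are adjacent or equal, and their first discrepancy $b'$ satisfies the following.
\begin{enumerate}
\item[(a)] If $j=a$, then $b'\ge i$.
\item[(b)] If $j\ne a$, then $b'\ge b$. If moreover $i=b$ and $U\le w_j/w_b$, then $b'=\infty$.
\end{enumerate}
\end{proposition}

The verification is in Appendix~\ref{app:step}. The obstacle identified by \citet{heng2020} is that, when $w_b$ is very large and $w_a$ very small, the chains may meet in one step with probability of order only $N^{-2}$. Part (a) shows why such pairs need no separate treatment. Whenever $j=a$, any remaining discrepancy has odds at most $w_i$, whatever the previous discrepancies were and whether or not the swaps are accepted.

\section{Analysis}

\subsection{A distance that contracts}

For $n=1,\dots,N$, define
\begin{equation}\label{eq:weights}
k_n=\sum_{j=I+2}^{N}\min\Big(1,\frac{w_j}{w_n}\Big),
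\qquad v_n=\frac{1}{I+k_n},
\end{equation}
and set $v_\infty=0$. We measure the distance between two states by $v_b$, where $b$ is their first discrepancy. Since $0\le k_1\le\dots\le k_N\le N-I$, we have
\begin{equation}\label{eq:range}
1/I\ge v_1\ge\dots\ge v_N\ge 1/N .
\end{equation}

This choice can be read off Proposition~\ref{prop:step}. Among the $I(N-I)$ proposals, $I$ replace $v_b$ by at most $v_i$, and the meeting probabilities of the others add up to at least $k_b$. Because $(I+k_b)v_b=1$, the resulting bound on the expected change does not depend on $b$.

The rate of contraction involves
\begin{equation}\label{eq:alpha}
\alpha=\frac{1}{I(N-I)}\sum_{i=1}^{I}k_i
=\frac{1}{I(N-I)}\sum_{i=1}^{I}\sum_{j=I+2}^{N}\frac{w_j}{w_i}.
\end{equation}
Apart from the omitted index $j=I+1$, this is the acceptance rate of the chain at the mode $(1,\dots,1,0,\dots,0)$.

\begin{proposition}\label{prop:contract}
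For all $p$ and $I$, one coupled step from adjacent or equal states satisfies
\begin{equation}\label{eq:contract}
\mathbb{E}[v_{b'}]\le(1-\alpha/N)\,v_b .
\end{equation}
Consequently, for every initial distribution and all $t\ge0$,
\begin{equation}\label{eq:tv}
\|x^{(t)}-\CB(p,I)\|_{\TV}\le N\exp(-\alpha t/N).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:contract}.

\subsection{Mixing time}

Now let $p$ and $I$ be random, still with $1\le I\le N/2$, and run the chain conditionally on them. The two assumptions below are those of \citet{heng2020}. Neither is affected by sorting the odds, and we use them only to bound $\alpha$ from below.

\begin{assumption}\label{as:odds}
For some constants $\zeta,\eta>0$ and $0<l<r<\infty$, and all large $N$, the probability that more than $\zeta N$ of the odds lie outside $(l,r)$ is at most $\exp(-\eta N)$.
\end{assumption}

\begin{assumption}\label{as:sum}
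For some constants $\xi\in(0,1/2]$ and $\eta'>0$, and all large $N$, the probability that $I<\xi N$ is at most $\exp(-\eta' N)$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:odds} and~\ref{as:sum} hold with $\zeta<\xi$, and put
\[
\kappa=\frac{r}{l\,(1-\zeta/\xi)(1/2-\zeta)},\qquad \nu=\frac{\min(\eta,\eta')}{2}.
\]
There is an $N_0$ such that, for each $N\ge N_0$, the following holds with probability at least $1-\exp(-\nu N)$. For every initial distribution and every $\epsilon\in(0,1)$,
\[
\|x^{(t)}-\CB(p,I)\|_{\TV}\le\epsilon
\quad\text{whenever}\quad t\ge\kappa N\log(N/\epsilon).
\]
\end{theorem}

This is Theorem~1 of \citet{heng2020}, with explicit values of $\kappa$ and $\nu$. Appendix~\ref{app:main} derives it from \eqref{eq:tv} by counting terms in \eqref{eq:alpha}.

\section{Discussion}

The bound \eqref{eq:tv} requires no model for the odds. The double sum in \eqref{eq:alpha} is a product of two single sums, so $\alpha$ can be computed in order $N$ operations once the odds are sorted. If $\alpha>0$, then $\alpha^{-1}N\log(N/\epsilon)$ iterations guarantee accuracy $\epsilon$ for the instance at hand. The index $I+1$ cannot simply be restored in \eqref{eq:alpha}, because the chain is periodic when $N=2$ and $w_1=w_2$.

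The strict inequality $\zeta<\xi$ matters, as a low-temperature example like that of \citet[Section~1.4]{gaudilliere2011} shows. For even $N$ take $I=N/2$, give half of the positions odds $1$, and give the others odds so large that the mode has mass at least $3/4$. This corresponds to $\zeta=\xi=1/2$. Any other state moves to the mode with probability at most $4/N^2$. Starting from such a state, the distance to the target therefore exceeds $1/4$ for all $t<N^2/8$.

Proposition~\ref{prop:contract} also applies when $I$ is much smaller than $N$. Since $\alpha\le1$, however, it never gives a bound below $N\log N$. It does not explain the faster convergence that \citet{heng2020} observed numerically for fixed $I$.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}

If $i\ne b$ and $j\ne a$, the chains propose the same swap and take the same decision, so they still differ exactly at $a$ and $b$. If $i=b$ and $j=a$, each chain proposes the state of the other, so they either meet or still differ exactly at $a$ and $b$. The claims hold in both cases.

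In the two remaining cases both chains propose the same new state. Since $w_b\ge w_a$, acceptance by $x$ implies acceptance by $\tilde x$, and then $b'=\infty$.
\begin{itemize}
\item Let $i\ne b$ and $j=a$. Then $x$ accepts when $U\le w_a/w_i$, and $\tilde x$ accepts when $U\le w_b/w_i$. If only $\tilde x$ accepts, the states differ exactly at $i$ and $a$, and $w_i>w_a$ gives $b'=i$. If neither accepts, then $w_i>w_b$ gives $b'=b>i$.
\item Let $i=b$ and $j\ne a$. Then $x$ accepts when $U\le w_j/w_b$, and $\tilde x$ accepts when $U\le w_j/w_a$. If $x$ rejects, the states differ exactly at $b$ and at one of $a$ and $j$, and $w_b>w_j$ gives $b'=b$. \qed
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:contract}}\label{app:contract}

For equal states, both sides of \eqref{eq:contract} vanish. For adjacent states, we sum over the $I(N-I)$ equally likely pairs $(i,j)$, using Proposition~\ref{prop:step} and the fact that $(v_n)$ is non-increasing:
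\begin{align*}
I(N-I)\,\mathbb{E}[v_{b'}-v_b]
&\le\sum_{i\in S_1}(v_i-v_b)-v_b\sum_{j\in S_0\setminus\{a\}}\min\Big(1,\frac{w_j}{w_b}\Big)\\
&\le\sum_{i=1}^{I}v_i-(I+k_b)\,v_b\\
&=\sum_{i=1}^{I}\Big(v_i-\frac1I\Big)
=-\frac1I\sum_{i=1}^{I}k_iv_i
\le-\frac{v_b}{N}\sum_{i=1}^{I}k_i .
\end{align*}
The second line holds because $v_1,\dots,v_I$ are the $I$ largest weights and $w_{I+2},\dots,w_N$ are the $N-I-1$ smallest odds. The third uses $(I+k_n)v_n=1$, followed by $1/I\ge v_b$ and $v_i\ge1/N$ from \eqref{eq:range}. Dividing by $I(N-I)$ gives \eqref{eq:contract}.

Now start the coupled chains from adjacent states $x,\tilde x$, and let $b^{(t)}$ be their first discrepancy at time $t$. They remain adjacent or equal, so \eqref{eq:contract} can be iterated. By the coupling inequality and \eqref{eq:range},
\[
\|P^t(x,\cdot)-P^t(\tilde x,\cdot)\|_{\TV}
\le\mathbb{P}(b^{(t)}<\infty)
\le N\,\mathbb{E}[v_{b^{(t)}}]
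\le\frac NI\exp(-\alpha t/N).
\]
Substituting into \eqref{eq:reduction} gives \eqref{eq:tv}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Note that $\zeta<\xi\le1/2$. Choose $N_0$ such that, for $N\ge N_0$, the bounds in both assumptions apply, $\exp(\nu N)\ge2$ and $2/N\le1/2-\zeta$. Outside an event of probability at most $2\exp(-2\nu N)\le\exp(-\nu N)$, we have $\xi N\le I\le N/2$, and at most $\zeta N$ odds lie outside $(l,r)$.

The number of indices $i\le I$ with $w_i\in(l,r)$ is then at least $I-\zeta N\ge(1-\zeta/\xi)I$. Since $N\le2(N-I)$, the number of indices $j\ge I+2$ with $w_j\in(l,r)$ is at least
\[
N-I-1-\zeta N\ge(1-2/N-2\zeta)(N-I)\ge(1/2-\zeta)(N-I).
\]
Each such pair $(i,j)$ contributes at least $l/r$ to the double sum in \eqref{eq:alpha}, so $\alpha\ge1/\kappa$. The right-hand side of \eqref{eq:tv} is therefore at most $\epsilon$ whenever $t\ge\kappa N\log(N/\epsilon)$. \qed

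\end{document}
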